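# Learning of Finite Unions of Edge-Free Term Trees without Counterexamples to Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear term tree is an ordered tree pattern with internal structured variables. Matsumoto et al. gave a polynomial time query learning algorithm for finite unions of linear term trees. They also proved an exponential lower bound for learners having only *Restricted Equivalence*, *Membership* and *Subset* queries. Their hard targets contain no variables. We ask what happens for *edge-free* term trees, which contain nothing but variables. For unions of $m$ edge-free term trees of size at most $n$, the optimal learning time with these three queries is polynomial for $m=1$, is $n^{(1/2+o(1))\log_\varphi n}$ for $m=2$, where $\varphi$ is the golden ratio, and is $2^{\Theta(n)}$ for every $m\ge 3$. For $m=2$ we also determine the trade-off between the size and the number of queries. The proofs give tight worst-case bounds for universal trees with an arbitrary excluded topological minor.

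***key words:*** *exact learning, finite union of tree pattern languages, universal tree, quasi-polynomial time*

## 1. Introduction

Documents such as HTML/XML files are modeled by rooted ordered trees, and a *term tree* describes a structure that such documents share. A term tree has labeled edges, which must be matched exactly, and internal structured variables, each of which may be replaced with a tree. Matsumoto, Shoudai, Uchida, Miyahara and Suzuki [12] studied finite unions of linear term trees in the exact learning model of Angluin [1]. For an infinite set of edge labels, they gave a polynomial time algorithm which obtains a counterexample from an *Equivalence* query and generalizes it to a member of the target. They also showed that $\Omega(2^n)$ queries are necessary if only *Restricted Equivalence*, *Membership* and *Subset* queries are available.

The targets in this lower bound are single trees without variables. Such a target behaves like a password, so the bound says nothing about how hard it is to discover a structure made of variables. We therefore consider the opposite extreme. A linear term tree is *edge-free* if it has at least one variable and no labeled edge. It prescribes only how the parts of a document are nested and ordered. Its language is closed under enlarging a tree, so a learner can construct positive examples for itself. Does such a learner still need *Equivalence* queries?

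Let the target consist of at most $m$ edge-free term trees, each of size at most $n$, and let $\varphi=(1+\sqrt5)/2$. We show that the optimal time for learning with the three queries above is

$$
n^{\Theta(1)}\ \text{ if } m=1,\qquad n^{(1/2+o(1))\log_\varphi n}\ \text{ if } m=2,\qquad 2^{\Theta(n)}\ \text{ if } m\ge3 .
$$

The algorithms are deterministic and use only *Membership* queries. The lower bounds are unconditional and hold for randomized learners. For $m=2$, $O(n^2)$ queries suffice, but they must be large. If $0<\gamma<1$ and queries have size at most $n^{(\gamma^2/2)\log_\varphi n}$, then $2^{n^{1-\gamma+o(1)}}$ queries are necessary and sufficient.

The idea is as follows. The learner finds one member $t$ of the target inside a tree that contains all trees of size $n$. To find the other member, it needs a tree that avoids $t$ but contains every tree of size at most $n$ avoiding $t$. We construct such a tree for every $t$ and determine its size in the worst case.

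Informally, the golden ratio comes from a vertex with about $n$ children, two of which carry large subtrees at unknown positions. One can reserve room for the larger subtree at each of about $n$ positions, or for the smaller one at each of about $n^2$ pairs of positions. The two methods cost the same when the subtrees have sizes $n/\varphi$ and $n/\varphi^2$.

As previous work on learning, unions of first-order tree patterns and of ordered gapped tree patterns are learnable with the help of *Equivalence* queries [2], [3]. Matsumoto and Shoudai [11] learn one term tree with height-bounded variables from *Membership* queries and a given positive example, and show that the example is needed.

As previous work on universal trees, trees of polynomial size that contain all small trees as topological minors were constructed by Hrubeš, Wigderson and Yehudayoff [9] in the ordered binary case, and by Gawrychowski and Łopuszański [6]. We use the sequence lemma of [9] and the heavy path with a cut-off of [6]. A universal object that belongs to the class it represents is called *faithful*; see Bastide et al. [4]. For subgraph containment, quasi-polynomial universal trees go back to Gol'dberg and Livshits [7].

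The closest results come from parity games. Jurdziński and Lazić [10] constructed quasi-polynomial universal ordered trees of bounded height, and Czerwiński et al. [5] proved a nearly matching lower bound. This is our problem when $t$ is a path, and the bound of [5] can be used to derive a lower bound $n^{\Omega(\log n)}$ for deterministic learners. Our contributions are the construction for an arbitrary excluded tree, the exact constant in the exponent, and the trade-off.

Section 2 describes the languages and the learning model. Section 3 gives the algorithms, and Sect. 4 gives the lower bounds.

## 2. Preliminaries

All trees are finite, rooted and ordered. The *size* $|T|$ of $T$ is its number of vertices, and $T_v$ is the subtree consisting of $v$ and its descendants. We write $\langle T_1\cdots T_d\rangle$ for the tree whose root has the child subtrees $T_1,\dots,T_d$. The one-vertex tree is $\bullet$, and $T^d$ is a sequence of $d$ copies of $T$. We often use the identity $\varphi^k=\varphi^{k-1}+\varphi^{k-2}$.

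### 2.1 Term Trees and Term Tree Languages

Let $\Lambda$ be a nonempty set of edge labels, finite or infinite.

**Definition 1** ([12])**:** A *linear term tree* is a tree in which every parent–child pair is either an edge labeled from $\Lambda$ or a *variable*. A variable $[v,v']$ may be replaced with any edge-labeled tree $g$ of size at least 2. The root of $g$ is identified with $v$, one leaf of $g$ is identified with $v'$, and the children of the root of $g$ take the place of $v'$ among the children of $v$. The *language* $L(h)$ of a linear term tree $h$ consists of the trees obtained by replacing all its variables independently. For a finite set $S$, we put $L(S)=\bigcup_{h\in S}L(h)$.

The *shape* $\tilde h$ of $h$ is its underlying unlabeled tree. We identify an edge-free term tree with its shape.

**Definition 2:** A nonempty set $X$ of vertices of $T$ is *closed* if it contains the lowest common ancestor of any two of its members. With the ancestor order and the left-to-right order of $T$, it forms a tree $T[X]$. We write $s\preceq T$, and say that $T$ *contains* $s$, if $s$ is isomorphic to $T[X]$ for some closed $X$. We write $s\sqsubseteq T$ if $X$ can be chosen to include the root. A tree is *$p$-free* if it does not contain $p$.

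Thus $\preceq$ is the ordered topological minor relation. Both relations are partial orders, and they satisfy the following.

- $s\preceq T$ if and only if $s\sqsubseteq T_v$ for some vertex $v$.
- $\langle s_1\cdots s_r\rangle\sqsubseteq\langle T_1\cdots T_d\rangle$ if and only if there are $j_1<\dots<j_r$ with $s_i\preceq T_{j_i}$ for all $i$.

**Lemma 1:** Let $h$ be a linear term tree, $t$ an edge-free term tree, and $\mathcal T$ a finite set of edge-free term trees.

1. If $T\in L(h)$, then $\tilde h\sqsubseteq\tilde T$.
2. $T\in L(t)$ if and only if $t\sqsubseteq\tilde T$.
3. $L(h)\subseteq L(\mathcal T)$ if and only if $t'\sqsubseteq\tilde h$ for some $t'\in\mathcal T$.

*Proof.* The vertices of $h$ form a closed set in each tree of $L(h)$, and this set includes the root. This proves (1) and one direction of (2).

Conversely, let $t$ be isomorphic to $\tilde T[X]$, where $X$ includes the root. We may move every leaf of $\tilde T[X]$ down to a leaf of $T$. Let $v\in X$ have the children $v_1,\dots,v_r$ in $\tilde T[X]$, where $r\ge1$. Split the child subtrees of $v$ in $T$ into $r$ consecutive blocks, with $v_i$ in the $i$-th block. For the variable $[v,v_i]$, substitute $v$ together with the $i$-th block, omitting the proper descendants of $v_i$. These substitutions produce $T$.

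Finally, (3) follows from (1) and (2), because $L(h)$ has a member of shape $\tilde h$. $\square$

Hence labels do not affect membership in $L(\mathcal T)$, and we also regard $L(\mathcal T)$ as a set of unlabeled trees.

The next lemma is the usual greedy description of sequences avoiding a subsequence. Descriptions of this kind for trees appear in [8].

**Lemma 2:** Let $p=\langle p_1\cdots p_r\rangle$ with $r\ge1$. Then $p\not\sqsubseteq T$ if and only if the sequence of child subtrees of $T$ can be written as

$$
E_1\,S_1\,E_2\,S_2\cdots S_{r-1}\,E_r, \tag{1}
$$

where each $E_i$ is a possibly empty sequence of $p_i$-free trees, and each *slot* $S_i$ holds at most one tree. Moreover, such a tree $T$ is $p$-free if and only if the trees in its slots are $p$-free.

*Proof.* Suppose $p\not\sqsubseteq T$. Let $E_1$ be the longest prefix of $p_1$-free trees, let $S_1$ hold the next tree if there is one, and continue with $p_2,\dots,p_r$. If a tree remained after $E_r$, then it and the trees in the slots would show $p\sqsubseteq T$.

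Conversely, given (1), induction on $i$ shows that an embedding of $p$ at the root must place $p_i$ to the right of $E_i$. This is impossible for $i=r$. The last assertion holds because every $p_i$-free tree is $p$-free. $\square$

### 2.2 Learning Model

The target $\mathcal T_*$ is a set of at most $m$ edge-free term trees, each of size at most $n$, where $n\ge2$. The learner knows $m$ and $n$. It must output a finite set $S$ of linear term trees with $L(S)=L(\mathcal T_*)$. It may use the following queries, in which $S$ is an arbitrary finite set of linear term trees.

1. **Membership query:** Is a given tree in $L(\mathcal T_*)$? If so, the tree is called *positive*.
2. **Subset query:** Is $L(S)\subseteq L(\mathcal T_*)$? A negative answer comes with a tree in $L(S)-L(\mathcal T_*)$.
3. **Restricted Equivalence query:** Is $L(S)=L(\mathcal T_*)$? The answer is only "yes" or "no".

As in [12], queries are written out explicitly. The *size* of a query is its total number of vertices. We count the output as a last query, and call the sum of the sizes of all queries the *cost*. The cost is a lower bound on the running time.

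Throughout the paper we put

$$
K=\log_\varphi n,\qquad M_\gamma=n^{(\gamma^2/2)\log_\varphi n}=\varphi^{\gamma^2K^2/2}.
$$

When $\gamma$ occurs, it is fixed, $n$ is sufficiently large, and implied constants may depend on $\gamma$.

## 3. Learning Finite Unions of Edge-Free Term Trees

We prove the following theorem by means of the algorithm *LEARN_TWO* in Fig. 1. The procedure *REDUCE* and the trees $Z$ and $U(t)$ are defined in Lemmas 3 and 6.

**Theorem 1:** The target can be exactly identified by a deterministic algorithm using only *Membership* queries, within the following bounds.

1. If $m=1$, polynomial time.
2. If $m=2$, $O(n^2)$ queries and time $n^{\frac12\log_\varphi n+O(1)}$.
3. If $m=2$ and $0<\gamma<1$, $2^{O(n^{1-\gamma}\log^2 n)}$ queries, each of size at most $M_\gamma$.
4. For arbitrary $m$, time $2^{O(n)}$.

```
Algorithm LEARN_TWO
Given:  n, m ∈ {1,2}, and a Membership oracle for the target;
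Output: a set S defining the target language.
begin
1   if Z is not positive then output ∅ and halt;
2   t := REDUCE(Z);
3   if m = 1 then output {t} and halt;
4   if U(t) is not positive then output {t} and halt;
5   s := REDUCE(U(t));
6   output {t, s};
end
```

**Fig. 1** Learning algorithm *LEARN_TWO*.

First, we reduce a positive tree to a member of the target. The contractions in the second loop of the algorithm in [12] do this. Since our trees are large, we precede them by a standard binary search.

**Lemma 3:** There is a procedure *REDUCE* which, given a positive tree $U$, returns some $s\in\mathcal T_*$ with $s\sqsubseteq U$. It uses $O(n\log|U|+n^2)$ *Membership* queries of size at most $|U|$, and time $|U|\cdot(n\log|U|)^{O(1)}$.

*Proof.* For a vertex set $X$, let $\bar X$ consist of the root and the lowest common ancestors of pairs of members of $X$, not necessarily distinct. This set is closed and has at most $2|X|+1$ elements. Call $X$ *good* if $U[\bar X]$ is positive. Supersets of good sets are good. Every good set has a good subset of size at most $2n$, since two of its members suffice to generate each vertex of an embedded member of $\mathcal T_*$.

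List the vertices as $v_1,\dots,v_{|U|}$ and start with $Y=\emptyset$. While $Y$ is not good, find by binary search the least $j$ for which $Y\cup\{v_1,\dots,v_j\}$ is good, and add $v_j$ to $Y$. The chosen indices decrease. By their minimality, no element can be removed from the final $Y$ without making it not good. Hence $|Y|\le2n$, and $T=U[\bar Y]$ is a positive tree of size at most $4n+1$.

Now repeatedly delete from $T$ a non-root vertex with at most one child, provided that the result is positive. The child, if any, takes the place of the deleted vertex. This needs $O(n^2)$ queries. At the end, some $s\in\mathcal T_*$ is isomorphic to $T[X]$ for a closed set $X$ including the root. A deepest vertex outside $X$ would have all its children in $X$, hence at most one child, and it could be deleted. Therefore $T=s$. $\square$

Second, we construct universal trees. Let $R_k$ be the empty sequence for $k<0$, and let $R_k=R_{k-1},\,k,\,R_{k-1}$ for $k\ge0$. The following is a form of [9, Lemma 8].

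**Lemma 4:** If positive integers $y_1,\dots,y_a$ have sum at most $\varphi^k$, then $R_k$ has a subsequence $j_1,\dots,j_a$ with $y_i\le\varphi^{j_i}$ for all $i$.

*Proof.* The claim is trivial for $a=0$, which is the only possibility when $k<0$. Otherwise choose $i$ so that the terms before $y_i$, and also those after $y_i$, have sum at most $\varphi^k/2\le\varphi^{k-1}$. Assign the middle entry $k$ to $y_i$ and use induction on both sides. $\square$

**Definition 3:** We define $W_k(p)$ by recursion on $k\ge0$ and, for equal $k$, on $|p|$. Let $W_k(\bullet)$ be empty, so that it is omitted wherever it occurs. For $|p|\ge2$, let $W_0(p)=\bullet$.

Let $k\ge1$ and $p=\langle p_1\cdots p_r\rangle$ with $r\ge1$. If $|p|>\varphi^k+1$, delete leaves of $p$ until a tree $p'$ of size $\lfloor\varphi^k\rfloor+1$ remains, and put $W_k(p)=W_k(p')$.

Otherwise, for $j\le k$, let $E_i^j$ be the sequence of the trees $W_l(p_i)$, where $l$ runs through $R_j$. The tree $W_k(p)$ consists of a path from the root, called the *spine*, and of trees attached to it as follows.

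1. For each entry $j$ of $R_{k-2}$, in order, the spine has $r-1$ consecutive vertices, of types $(j,1),\dots,(j,r-1)$. A vertex of type $(j,i)$ has the child subtrees
$$E_1^j\ W_j(p)\ E_2^j\ \cdots\ W_j(p)\ E_r^j,$$
except that its $i$-th slot is occupied by the next vertex of the spine.
2. The spine ends with one further vertex, whose child subtrees are
$$E_1^k\ W_{k-1}(p)\ E_2^k\ \cdots\ W_{k-1}(p)\ E_r^k.$$

Put $\beta_k=8^k\varphi^{k(k+1)/2}$.

**Lemma 5:** Let $|p|\ge2$. The tree $W_k(p)$ is $p$-free and contains every $p$-free tree of size at most $\varphi^k$. Its size is at most $\beta_k$, and its height and maximum degree are $2^{O(k)}$.

*Proof.* We follow the recursion. The case $k=0$ is clear. Replacing $p$ by $p'$ is harmless, because every $p'$-free tree is $p$-free and every tree of size at most $\varphi^k$ is $p'$-free. So let $k\ge1$ and $|p|\le\varphi^k+1$. Applying Lemma 2 along the spine, from the bottom up, shows that $W_k(p)$ is $p$-free.

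*Universality.* Let $T$ be $p$-free with $|T|\le\varphi^k$, and fix a decomposition (1) at every vertex of $T$. Start at the root $v_0$. As long as the current vertex has a child in a slot whose subtree has size greater than $\varphi^{k-1}$, move to that child. This gives a path $v_0,\dots,v_a$.

The positive integers $y_b=|T_{v_{b-1}}|-|T_{v_b}|$ for $1\le b\le a$ have sum at most $\varphi^k-\varphi^{k-1}=\varphi^{k-2}$. Lemma 4 assigns to them entries $j_1,\dots,j_a$ of $R_{k-2}$. Map $v_{b-1}$ to the vertex of type $(j_b,i)$ belonging to the assigned entry, where $i$ is the slot of $v_b$.

The other child subtrees of $v_{b-1}$ have total size less than $\varphi^{j_b}$. By induction, those in slots embed in the corresponding copies of $W_{j_b}(p)$. By Lemma 4 and induction, each sequence $E_{i'}$ embeds term by term in a subsequence of $E_{i'}^{j_b}$.

Finally, map $v_a$ to the last vertex of the spine. The trees in its slots have size at most $\varphi^{k-1}$, and each of its sequences $E_i$ has total size at most $\varphi^k$. They embed in the same way. Thus $T\preceq W_k(p)$.

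*Size.* The entry $l$ occurs $2^{j-l}$ times in $R_j$, and $\beta_l\le 8^{l-j}\beta_j$. Hence $\sum_{l\in R_j}\beta_l\le2\beta_j$, where entries are counted with multiplicity.

A vertex of type $(j,i)$ and its attached trees therefore have at most $3r\beta_j$ vertices. All such vertices together contribute at most $6r^2\beta_{k-2}$. The last vertex of the spine and its attached trees contribute at most $5r\beta_{k-1}$, apart from the middle terms $W_k(p_i)$ of the sequences $E_i^k$. So

$$
|W_k(p)|\le\sum_{i=1}^r|W_k(p_i)|+5r\beta_{k-1}+6r^2\beta_{k-2}.
$$

Apply this inequality at every inner vertex of $p$. The numbers of children of these vertices sum to $|p|-1\le\varphi^k$. We obtain

$$
|W_k(p)|\le5\varphi^k\beta_{k-1}+6\varphi^{2k}\beta_{k-2}=\Bigl(\frac58+\frac{6\varphi}{64}\Bigr)\beta_k<\beta_k .
$$

*Height and degree.* The spine has at most $r2^k$ vertices, each with at most $r2^{k+1}$ children. A downward path meets at most $(2\varphi)^k$ vertices of spines built for the index $k$ before it enters a tree of smaller index. Both bounds follow by induction. $\square$

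**Lemma 6:**

1. There is a tree $Z$, constructible in time $n^{O(1)}$, such that $s\sqsubseteq Z$ whenever $|s|\le n$.
2. For $2\le|t|\le n$, there is a tree $U(t)$, constructible in time $n^{\frac12\log_\varphi n+O(1)}$, such that $t\not\sqsubseteq U(t)$, and $s\sqsubseteq U(t)$ whenever $|s|\le n$ and $t\not\sqsubseteq s$.

*Proof.* (1) This is the construction of [6], [9] with untuned constants. Let $Z_0=\bullet$, and let $F_j$ be the sequence of the trees $Z_l$, where $l$ runs through $R_j$. For $k\ge1$, the spine of $Z_k$ has one vertex for each entry $j$ of $R_{k-2}$, with a copy of $F_j$ on each side of the next spine vertex. It ends with a vertex whose child subtrees are $F_{k-1}Z_{k-1}F_{k-1}$.

Given $T$ with $|T|\le\varphi^k$, follow children whose subtrees have size greater than $\varphi^{k-1}$. The argument of Lemma 5 gives $T\preceq Z_k$. By induction, $|Z_k|\le6\cdot8^{k-1}+10\cdot8^{k-2}\le8^k$. Take $Z=\langle Z_k^{\,n}\rangle$ with $k=\lceil K\rceil$.

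(2) Let $t=\langle t_1\cdots t_r\rangle$ and $k=\lceil K\rceil$, and let $\pi$ be the path with $n$ vertices. The child subtrees of $U(t)$ have the form (1), where $E_i$ consists of $n$ copies of $W_k(t_i)$ and every slot holds $W_k(\pi)$. Every proper subtree of a tree of size at most $n$ is $\pi$-free. Hence both properties follow from Lemmas 2 and 5.

We have $|U(t)|\le n^2\beta_k=n^{\frac12\log_\varphi n+O(1)}$, and the construction takes time $n^{O(1)}$ per vertex. $\square$

Third, we replace $U(t)$ by many smaller trees.

**Lemma 7:** Let $j$ be an integer with $0\le j\le K$. One can construct a family of at most $|U(t)|^{n/\varphi^j}$ trees, each of size $n^{O(1)}\beta_j$, with the following properties. No member $U'$ satisfies $t\sqsubseteq U'$. If $|s|\le n$ and $t\not\sqsubseteq s$, then some member $U'$ satisfies $s\sqsubseteq U'$.

*Proof.* Write $U=U(t)$. For a non-root vertex $v$, put $q(v)=q$ if $v$ was attached to its parent as the root of a copy of some $W_l(q)$. Put $q(v)=p$ if $v$ is a later vertex of a spine built for $p$. Then $U_v$ is $q(v)$-free, and this is all that the proof of $t\not\sqsubseteq U$ uses about $U_v$.

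Choose $\lfloor n/\varphi^j\rfloor$ vertices of $U$, allowing repetitions, and let $B$ be the union of the paths from the root to them. Obtain $U^B$ by replacing $U_v$ with $W_j(q(v))$ for every $v\notin B$ whose parent is in $B$. Then $t\not\sqsubseteq U^B$. Since $U$ has height and maximum degree $n^{O(1)}$, we have $|U^B|\le n^{O(1)}\beta_j$. These trees form the family.

By Lemma 6, $s$ is isomorphic to $U[X]$ for a closed set $X$ including the root. Let $B$ consist of the root and all $v$ such that $U_v$ has more than $\varphi^j$ elements of $X$. This set has at most $n/\varphi^j$ lowest vertices, so it is one of the sets above.

For each replaced subtree $U_v$, the part of $X$ in $U_v$ is empty or closed. In the latter case it induces a $q(v)$-free tree of size at most $\varphi^j$, which embeds in $W_j(q(v))$. Hence $s\sqsubseteq U^B$. $\square$

*Proof of Theorem 1.* By Lemma 6, $Z$ is positive unless the target is empty. Line 2 then finds some $t\in\mathcal T_*$. If $U(t)$ is not positive, every $s\in\mathcal T_*$ satisfies $t\sqsubseteq s$, and so $L(\mathcal T_*)=L(t)$. Otherwise line 5 finds some $s\in\mathcal T_*$ with $s\sqsubseteq U(t)$, which must differ from $t$. Thus the output is correct. Lemmas 3 and 6 give the bounds in (1) and (2).

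For (3), use the family of Lemma 7 in line 4, and apply *REDUCE* to a positive member if there is one. Take $j=\lfloor\gamma K\rfloor-c$ for an integer constant $c$. The logarithm to base $\varphi$ of the size of a member is at most

$$
j^2/2+O(K)\le\gamma^2K^2/2-c\gamma K+c^2/2+O(K),
$$

where the implied constant does not depend on $c$. For a large enough $c$, all queries have size at most $M_\gamma$. The family has $2^{O(n^{1-\gamma}\log^2n)}$ members.

For (4), ask about all of the fewer than $4^n$ trees of size at most $n$, and output the $\sqsubseteq$-minimal positive ones. $\square$

## 4. Hardness Results on Learnability

We first show that a learner gains nothing until it writes down a tree containing the hidden member of the target.

**Lemma 8:** Let $\mathcal T$ be a finite set of edge-free term trees, and let $s$ be a random edge-free term tree which is never in $L(\mathcal T)$. Suppose that

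$$
\Pr[s\sqsubseteq T]\le\rho|T|\quad\text{for all } T\notin L(\mathcal T)\text{ with }|T|\le M.
$$

Consider a randomized learner with queries of size at most $M$ and cost at most $C$. If it identifies each of the targets $\mathcal T\cup\{s\}$ with probability at least $1/2$, then $\rho C\ge1/2$.

*Proof.* Call $T$ a *hit* if $s\sqsubseteq T$ and $T\notin L(\mathcal T)$. Define *default answers*, which do not depend on $s$, as follows.

- A *Membership* query is answered as for the target $\mathcal T$.
- A *Subset* query $S$ is answered "yes" if $\tilde h\in L(\mathcal T)$ for all $h\in S$. Otherwise we take the first $h$ with $\tilde h\notin L(\mathcal T)$ and return a fixed member of $L(h)$ of shape $\tilde h$.
- A *Restricted Equivalence* query is answered "no".

The oracles give the default answer whenever it is correct. By Lemma 1, the first two kinds of default answers are correct unless a shape in the query is a hit.

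Next suppose $L(S)=L(\mathcal T\cup\{s\})$. Then some $h\in S$ has $\tilde h\sqsubseteq s$, and hence $\tilde h\notin L(\mathcal T)$. Lemma 1 (3) gives $s\sqsubseteq\tilde h$, so $\tilde h$ is a hit. This covers *Restricted Equivalence* queries and the output.

Fix the random choices of the learner. Run it on the default answers, stopping before it would exceed either bound. This run does not depend on $s$, and it agrees with the true run up to the first hit. So the learner can succeed only if a shape written in this run is a hit. The probability of this event is at most $\rho C$. Averaging over the random choices completes the proof. $\square$

We now construct the hard targets for $m=2$.

**Definition 4:** Put $d_j=\lceil\varphi^j\rceil$ and $D_j(X)=\langle X\,\bullet^{2d_j+1}\rangle$. Let $P_0=\langle\bullet\rangle$ and $P_j=D_j(P_{j-1})$. Define random trees by $H_0=H_1=\bullet$ and, for $j\ge2$,

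$$
H_j=\langle P_{j-1}\ G_1\cdots G_{2d_j}\rangle .
$$

Here we choose, independently, a uniform $a\in\{1,\dots,d_j\}$, a uniform $b\in\{d_j+1,\dots,2d_j\}$, a tree $H'$ distributed as $H_{j-1}$, and a tree $H''$ distributed as $H_{j-2}$. We put

$$
G_a=D_j(H'),\qquad G_b=D_j(D_{j-1}(H'')),
$$

and $G_i=\bullet$ for all other $i$.

**Lemma 9:** The tree $H_j$ is always $P_j$-free. Moreover, $|P_j|=O(\varphi^j)$ and $|H_j|=O((j+1)\varphi^j)$.

*Proof.* If $X$ is $P_{j-1}$-free, then $D_j(X)$ is $P_j$-free by Lemma 2. By induction, all child subtrees of $H_j$ are therefore $P_j$-free. The root of $H_j$ has fewer children than the root of $P_j$, so $H_j$ is $P_j$-free.

The bounds follow from $|P_j|=|P_{j-1}|+2d_j+2$ and $|H_j|=|H_{j-1}|+|H_{j-2}|+O(\varphi^j)$. $\square$

Fix $M\ge2$ and put $\lambda=\log_2M$. Let $\rho_j$ be the maximum of $\Pr[H_j\preceq U]/|U|$ over all $P_j$-free trees $U$ of size at most $M$. Note that $\rho_0=\rho_1=1$.

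**Lemma 10:** For $j\ge2$,

$$
\rho_j\le\lambda\Bigl(\frac{\rho_{j-1}}{d_j}+\frac{\rho_{j-2}}{d_j^2}\Bigr), \tag{2}
$$

$$
\rho_j\le M\rho_{j-1}\rho_{j-2}. \tag{3}
$$

Consequently, for all $j\ge0$,

$$
\rho_j\le(2\lambda)^j\varphi^{-j(j-1)/2}. \tag{4}
$$

*Proof.* Suppose that $V$ is $P_i$-free and $D_i(X)\preceq V$. Then $X\preceq V_v$ for a vertex $v$ with at least $2d_i+1$ siblings to its right. The subtree $V_v$ is $P_{i-1}$-free, since otherwise $P_i\preceq V$. So $X$ is contained in one of the maximal $P_{i-1}$-free subtrees of $V$. These subtrees are pairwise disjoint and do not depend on $X$.

Now let $U$ be $P_j$-free with $|U|\le M$, and write $d=d_j$. Apply the observation once for $H'$ and twice for $H''$, together with the union bound. For every vertex $v$ of $U$, this gives

$$
f(v):=\Pr[D_j(H')\preceq U_v]\le\rho_{j-1}|U_v|,
$$

$$
g(v):=\Pr[D_j(D_{j-1}(H''))\preceq U_v]\le\rho_{j-2}|U_v|.
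$$

Suppose $H_j\sqsubseteq U_w$. The child of $w$ whose subtree receives $P_{j-1}$ has at least $2d$ siblings to its right. It has at most $2d$ such siblings, because $U$ is $P_j$-free. Hence $G_i\preceq U_{w_i}$ for all $i$, where $w_1,\dots,w_{2d}$ are the last $2d$ children of $w$. By independence,

$$
\Pr[H_j\preceq U]\le\frac1{d^2}\sum_w\ \sum_{1\le a\le d<b\le 2d}f(w_a)\,g(w_b), \tag{5}
$$

where $w$ ranges over the vertices with more than $2d$ children.

To prove (2), mark at every inner vertex one child with a largest subtree. Let $\ell_w$ be the total size of the subtrees at the unmarked children of $w$. Moving to an unmarked child at least halves the size of the subtree, so $\sum_w\ell_w\le\lambda|U|$.

Fix $w$. Since $g\le1$, the terms of (5) with $w_a$ unmarked sum to at most $d\rho_{j-1}\ell_w$. The remaining terms have a single value of $a$, and their vertices $w_b$ are unmarked. Since $f\le1$, they sum to at most $\rho_{j-2}\ell_w$. Summing over $w$ proves (2).

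To prove (3), observe that $\sum_w\sum_{a<b}|U_{w_a}||U_{w_b}|\le|U|^2\le M|U|$, because a pair of vertices is counted only at its lowest common ancestor. Now substitute the bounds on $f$ and $g$ into (5).

Finally, (4) holds for $j=0,1$. For $j\ge2$, induction and $d_j\ge\varphi^j$ bound each of the two fractions in (2) by $(2\lambda)^{j-1}\varphi^{-j(j-1)/2}$. $\square$

From these lemmas we obtain the following theorem.

**Theorem 2:** Consider a randomized learner using *Restricted Equivalence*, *Membership* and *Subset* queries which identifies every target with probability at least $1/2$. The following hold in the worst case, for every nonempty $\Lambda$.

1. If $m=2$, its cost is at least $n^{\frac12\log_\varphi n-O(\log\log n)}$.
2. If $m=2$, $0<\gamma<1$, and its queries have size at most $M_\gamma$, then it makes at least $2^{n^{1-\gamma}/(\log n)^{O(1)}}$ queries.
3. If $m\ge3$, its cost is $2^{\Omega(n)}$.

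*Proof.* By Lemma 9, there is an integer $J\le K$ with $J=K-O(\log K)$ such that $\langle P_J\rangle$ and $\langle H_J\rangle$ have size at most $n$. Put $\mathcal T=\{\langle P_J\rangle\}$ and $s=\langle H_J\rangle$. A tree is outside $L(\mathcal T)$ exactly when all its child subtrees are $P_J$-free. Hence $s\notin L(\mathcal T)$. The union bound over the child subtrees shows that Lemma 8 applies with $\rho=\rho_J$.

(1) Put $M=\varphi^{K^2}$. If the cost $C$ exceeds $M$, there is nothing to prove. Otherwise, Lemma 8 and (4), with $\lambda\le K^2$, give

$$
C\ge\frac1{2\rho_J}\ge\varphi^{K^2/2-O(K\log K)}=n^{\frac12\log_\varphi n-O(\log\log n)}.
$$

(2) Put $M=M_\gamma$ and $\varepsilon_j=M\rho_j$. By (4), for $j\le K$,

$$
\log_\varphi\varepsilon_j\le\gamma^2K^2/2-j^2/2+O(K\log K).
$$

So there is an integer $j_0=\gamma K+O(\log K)$ with $j_0+1\le J$ and $\varepsilon_{j_0},\varepsilon_{j_0+1}\le1/2$. By (3), $\varepsilon_j\le\varepsilon_{j-1}\varepsilon_{j-2}$. Induction gives $\varepsilon_{j_0+i}\le2^{-\varphi^{i-1}}$ for all $i\ge0$. In particular,

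$$
\varepsilon_J\le2^{-\varphi^{(1-\gamma)K-O(\log K)}}=2^{-n^{1-\gamma}/(\log n)^{O(1)}}.
$$

A learner making $Q$ queries has cost at most $QM$. Thus Lemma 8 gives $Q\varepsilon_J\ge1/2$.

(3) Let $x=\langle\langle\bullet\rangle\rangle$ and $y=\langle\bullet\,\bullet\rangle$. Neither tree contains the other. For $n\ge7$, put $k=\lfloor(n-1)/6\rfloor$ and $\mathcal T=\{\langle x^{k+1}\rangle,\langle y^{k+1}\rangle\}$. Let the child subtrees of $s$ be a uniformly random arrangement of $k$ copies of $x$ and $k$ copies of $y$. All three trees have size at most $n$, and $s\notin L(\mathcal T)$.

Let $T\notin L(\mathcal T)$. At most $k$ child subtrees of $T$ contain $x$, and at most $k$ contain $y$. If $s\sqsubseteq T$, the embedding uses $2k$ distinct child subtrees. The two sets are then disjoint, each has exactly $k$ members, and their order determines $s$. Hence $\Pr[s\sqsubseteq T]\le\binom{2k}{k}^{-1}\le2^{-k}$. By Lemma 8, the cost is at least $2^{k-1}$. $\square$

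The same arguments determine the size of faithful universal trees.

**Corollary 1:** For $|p|\ge2$, let $u(p,n)$ be the least size of a $p$-free tree containing all $p$-free trees of size at most $n$. Then

$$
n^{\frac12\log_\varphi n-O(\log\log n)}\ \le\ \max_p u(p,n)\ \le\ n^{\frac12\log_\varphi n+O(1)} .
$$

*Proof.* The upper bound is Lemma 5 with $k=\lceil K\rceil$. For the lower bound, take $p=P_J$ and $M=\varphi^{K^2}$ as above. A tree $U$ of the required kind contains $H_J$ with probability 1. So either $|U|>M$ or $|U|\ge1/\rho_J$, and (4) applies. $\square$

## 5. Conclusion

We have determined the complexity of learning unions of edge-free term trees from *Restricted Equivalence*, *Membership* and *Subset* queries. One edge-free term tree is learnable in polynomial time, two require quasi-polynomial time, and three already require exponential time. Thus the exponential hardness found in [12] does not depend on constants in the target. For two term trees, the difficulty lies in the size of the queries: $O(n^2)$ large queries suffice, whereas $2^{n^{1-o(1)}}$ queries of polynomial size are needed. Table 1 summarizes the results.

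**Table 1** Learning with *Restricted Equivalence*, *Membership* and *Subset* queries.

| Target | Complexity | Source |
|---|---|---|
| One linear term tree | $\Omega(2^n)$ queries | [12] |
| One edge-free term tree | time $n^{\Theta(1)}$ | Theorem 1, using [6], [9] |
| Two edge-free term trees | time $n^{(1/2+o(1))\log_\varphi n}$ | Theorems 1 and 2 |
| Two edge-free term trees, query size at most $M_\gamma$ | $2^{n^{1-\gamma+o(1)}}$ queries | Theorems 1 and 2 |
| Three or more edge-free term trees | time $2^{\Theta(n)}$ | Theorems 1 and 2 |

Two quantitative questions remain. Our bounds for $m=2$ differ by a factor $n^{O(\log\log n)}$, and we have not determined the base of the exponential for $m=3$.
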